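# Time–Memory Trade-offs for Parallelized Pathwise Simulation of Langevin Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallelized randomized midpoint methods follow a Langevin path in few rounds, but they keep one vector per parallel unit from one round to the next. We determine how much of this storage is needed. We consider algorithms in dimension $p$ that make $R$ gradient queries per round, read the Brownian path for free, and carry $Sp$ bits between rounds. The potential is smooth and $m$-strongly convex, and the condition number $\kappa>1$ and the time horizon are fixed. In the worst case over $p$, and for $S\gtrsim\log(1/\varepsilon)$, the number of rounds needed to approximate the endpoint of the diffusion with root-mean-square error $\varepsilon\sqrt{p/m}$ is, up to logarithmic factors,

$$1+\frac1{R\varepsilon}+\frac1{S\varepsilon^{1/2}}\quad\text{(vanilla)},\qquad 1+\frac1{R\varepsilon^{2/3}}+\frac1{S\varepsilon^{2/7}}\quad\text{(kinetic)}.$$

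The lower bounds concern pathwise error and do not constrain arbitrary samplers. The matching algorithm also has Wasserstein sampling guarantees for every $\kappa$, with fewer units and fewer stored vectors than the guarantees of Yu and Dalalyan require.

## 1. Introduction

Parallel computing exchanges time for other resources. Processors are the most visible of these, but their results must also be stored and passed to the next stage of the computation. When each result is a high-dimensional vector, this second cost can decide whether a parallel method is usable.

Langevin Monte Carlo is a case in point. Shen and Lee [2] showed that the randomized midpoint method can be parallelized by applying Picard iteration to $R$ midpoints at once. Yu and Dalalyan [1] sharpened the analysis for the vanilla and kinetic diffusions, calling the two algorithms pRLMC and pRKLMC. Related schemes appear in [3, 4]. At a fixed condition number, the guarantees of [1] reach accuracy $\varepsilon\sqrt{p/m}$ in polylogarithmic time with $R\asymp\varepsilon^{-2}$ and $R\asymp\varepsilon^{-1}$, respectively. Yu and Dalalyan point out that the $R$ vectors held by the algorithm can be an obstacle even when processors are plentiful. Mahajan et al. [5] reduce the number of vectors using higher-order dynamics, under additional smoothness or structural assumptions.

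The known lower bounds do not say whether this storage is necessary. Cao, Lu and Wang [6] bound the total number of queries needed to follow a kinetic path, while [7, 8] bound the number of rounds needed for sampling. To our knowledge, no lower bound on the memory of parallel Langevin simulation was available. We make two contributions.

- **A lower bound on time multiplied by memory.** Theorem 1 covers all algorithms that run for $N$ rounds and carry $Sp$ bits between rounds. In sufficiently high dimension, their normalized pathwise error is at least $(NS)^{-2}$ for the vanilla diffusion and $(NS)^{-7/2}$ for the kinetic one, up to logarithms and constants depending on $\kappa>1$. This holds even with $p/(4N)$ parallel units.

- **A compressed randomized midpoint method.** Algorithm 1 uses $R$ units but stores only $O(J)$ vectors, for any $J\le R$. Theorem 2 shows that it attains the lower bound up to logarithms. Its normalized discretization error in Wasserstein distance does not depend on $\kappa$.

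Together, these results answer the following question at a fixed condition number and horizon.

*How many rounds does it take to follow a Langevin path when both the number of units and the storage between rounds are prescribed?*

We discuss the answer in the two regimes considered in [1].

- **Unlimited parallel units.** The number $R$ may be any function of the accuracy, chosen independently of the dimension.
- **Limited parallel units.** The number $R$ is given in advance.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|X\|=(\mathbb E|X|^2)^{1/2}$ for the norm of a random vector, and $\mathsf W_2$ for the Wasserstein-2 distance. Operator and Hilbert–Schmidt norms carry a subscript. The positive constants $c,C$ may change from line to line.

## 2. Parallelized simulation with bounded memory: the lower bound

**Assumption 1.** The potential $f\in C^2(\mathbb R^p)$ satisfies $m\mathbf I_p\preccurlyeq\nabla^2f\preccurlyeq M\mathbf I_p$, with $m>0$. We set $\kappa=M/m$ and $\pi\propto e^{-f}$.

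The vanilla diffusion is

$$dL_t=-\nabla f(L_t)\,dt+\sqrt2\,dW_t.$$

The kinetic diffusion, in the parametrization of [1], is

$$dL_t=V_t\,dt,\qquad \gamma^{-1}dV_t=-\big(V_t+\nabla f(L_t)\big)\,dt+\sqrt2\,dW_t.$$

We always take $\gamma=5M$ and $V_0=v_0\sim\mathcal N(0,\gamma\mathbf I_p)$, independent of $W$ and of the initial position. We treat the two diffusions together through the order $k$ of the equation and the mean-square Hölder exponent $\alpha$ of its paths.

| Diffusion | $k$ | $\alpha$ | $a=\alpha+1/2$ | $b=a+k$ |
|---|---|---|---|---|
| vanilla | $1$ | $1/2$ | $1$ | $2$ |
| kinetic | $2$ | $1$ | $3/2$ | $7/2$ |

Let $\omega$ consist of $W$, $v_0$ and an independent random seed. An **$(N,R,S)$-algorithm** starts from an empty word $\mathsf w_0$. In round $i=1,\dots,N$, it does the following:

1. It chooses $R$ points as a function of $(\omega,\mathsf w_{i-1})$.
2. It receives $f$ and $\nabla f$ at these points.
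3. It writes a word $\mathsf w_i\in\{0,1\}^{Sp}$ as a function of $\omega$, $\mathsf w_{i-1}$ and the answers.

The output $\widehat L$ is a function of $(\omega,\mathsf w_N)$. All these functions are arbitrary measurable maps. Only what is carried between rounds is counted: the randomness and the workspace within a round are free. One may also view $NSp$ as the total number of bits broadcast to units that keep no state.

Let $\mathcal F_p$ be the set of potentials satisfying Assumption 1 and $|\nabla f(0)|^2\le Mp$. Start the diffusion at $L_0=0$ and define

$$\mathcal E_p(N,R,S)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F_p}\ \sqrt{m/p}\;\|\widehat L-L_T\|.$$

This is the type of error controlled by synchronous coupling, on which the proofs of [1, 2] rest.

**Theorem 1.** *Let $\kappa>1$. There are constants $c,C>0$, depending only on $\kappa$, such that the following holds for both diffusions and all integers $N,R,S\ge1$.*

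*(i) If $1\le MT\le NS$, $\,p\ge C(NS)^{13}$ and $p\ge4NR$, then*

$$\mathcal E_p(N,R,S)\ge\frac{c}{(NS)^b\log^{18}(2NS)}.$$

*(ii) If $1\le MT\le NR$ and $p\ge C(NR)^{13}$, then*

$$\mathcal E_p(N,R,S)\ge\frac{c}{(NR)^a\log^4(2NR)}.$$

*Both bounds remain valid if the query points may depend on all earlier words, and the words and the output may depend on all answers received so far.*

The proof is in Appendix A. Part (i) is the main result. Its exponent can be understood as follows. The drift part of the path has regularity $k+\alpha$, so $NS$ vectors describe it with precision $(NS)^{-k-\alpha}$. The queries therefore miss the path by this much, however numerous they are. The Hessian in the missed directions is unknown and changes $NS$ times along the path. The resulting errors average out by a further factor $(NS)^{-1/2}$, and no more.

For the kinetic diffusion, the exponent in part (ii) is due to Cao, Lu and Wang [6], who obtain it without logarithms and in every dimension. We include a short proof because our algorithms see the whole Brownian path and because we also need the vanilla case. It adapts the squared-kernel technique of Hinrichs, Krieg, Novak and Vybíral [11].

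Trade-offs involving memory are known for other problems, notably convex optimization [9]. The product of rounds and persistent memory also limits batched bandit algorithms [10], through a count of transcripts like the one used here. The main work in our proof is to turn missing information about the query locations into an error at the endpoint of a nonlinear diffusion.

## 3. Compressed randomized midpoint method for the vanilla and kinetic diffusions

Consider a step of length $h$ from a state $(\vartheta,v)$, with time and Brownian motion restarted at zero. For $s<t$, let $\psi_t(s)=1$ in the vanilla case and $\psi_t(s)=1-e^{-\gamma(t-s)}$ in the kinetic case. For $s\ge t$, let $\psi_t(s)=0$. The diffusion started from this state solves

$$L'_t=Z_t-\int_0^h\psi_t(s)\nabla f(L'_s)\,ds,\tag{1}$$

where, in the two cases respectively,

$$Z_t=\vartheta+\sqrt2\,W_t,\qquad Z_t=\vartheta+\gamma^{-1}\psi_t(0)\,v+\sqrt2\int_0^t\psi_t(s)\,dW_s.$$

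In the kinetic case we also have $V'_h=\dot Z_h-\int_0^h\dot\psi_h(s)\nabla f(L'_s)\,ds$, with $\dot\psi_h(s)=\gamma e^{-\gamma(h-s)}$. Everything involving velocities is omitted in the vanilla case.

A *stratified sample of size $R$* consists of independent points $s_r$, uniform on $[(r-1)h/R,rh/R]$, for $r=1,\dots,R$. Fix an integer $J\le R$ and divide $[0,h]$ into $J$ equal cells. Let $\Pi$ denote piecewise quadratic interpolation at the endpoints and centers of these cells.

**Algorithm 1 (one iteration).**

1. *Predictor.* Set $P=Z$. Repeat $Q$ times: draw a new stratified sample $(s_r)$ of size $R$ and set
$$P\leftarrow Z-\Pi\Big[t\mapsto\frac hR\sum_{r=1}^R\psi_t(s_r)\nabla f(P_{s_r})\Big].$$

2. *Control variates.* Draw new independent stratified samples $(s_r)$ and $(t_j)$ of sizes $R$ and $J$. For each $\phi\in\{\psi_{t_1},\dots,\psi_{t_J},\psi_h,\dot\psi_h\}$, store
$$\mathcal C(\phi)=\frac hR\sum_{r=1}^R\phi(s_r)\nabla f(P_{s_r})-\frac hJ\sum_{j=1}^J\phi(t_j)\nabla f(P_{t_j}).$$

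3. *Midpoints.* Set $Y_j=Z_{t_j}$ and write $\mathcal Q(\phi)=\mathcal C(\phi)+\frac hJ\sum_j\phi(t_j)\nabla f(Y_j)$. Repeat $Q$ times, in parallel over $i=1,\dots,J$:
$$Y_i\leftarrow Z_{t_i}-\mathcal Q(\psi_{t_i}).$$

4. *Update.* Return $\vartheta^+=Z_h-\mathcal Q(\psi_h)$ and $v^+=\dot Z_h-\mathcal Q(\dot\psi_h)$.

An iteration takes $2Q+3$ rounds of at most $R$ queries. It stores the state, $2J$ interpolation values, $J+2$ control variates and $J$ midpoints, hence at most $8J$ vectors. The gradients of a round enter only through weighted sums, which can be accumulated as the answers arrive.

**Theorem 2.** *There are universal constants $c,C,h_0>0$ with the following property. Let $f$ satisfy Assumption 1, and let $\bar h=Mh\le h_0$, $1\le J\le R$ and $Q\ge1$. Let $\vartheta_n\sim\nu_n$ be the position after $n$ iterations, and set*

$$\beta=(2\bar h)^Q+(\bar h/R)^a+(\bar h/J)^b.$$

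*(i) For every $\nu_0$ with a finite second moment,*

$$\mathsf W_2(\nu_n,\pi)\le Ce^{-cmnh}\,\mathsf W_2(\nu_0,\pi)+C\beta\sqrt{p/m}.$$

*(ii) If $f\in\mathcal F_p$, $\vartheta_0=L_0=0$ and $nh=T$, then $\|\vartheta_n-L_T\|\le C_T\beta\sqrt{p/m}$, where $C_T$ depends only on $MT$. For any $\varepsilon\in(0,1)$, each stored vector can be rounded to $C_T\,p\log(2n/\varepsilon)$ bits at the price of an additional error $\varepsilon\sqrt{p/m}$.*

The proof is in Appendix B. Without $\mathcal C$, steps 3 and 4 are essentially pRLMC or pRKLMC with $J$ midpoints. Picard iteration on piecewise polynomials was used for sampling in [12, 5]. Correcting a high-order predictor by Monte Carlo is standard for randomized ODE solvers [13], and Kacewicz [14] showed that integrals of the vector field permit a higher order than its values. Lossy compression has also been studied for parallel-in-time solvers [15].

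The bounds of [1] contain terms proportional to $\sqrt\kappa$, which come from summing local biases over the relaxation time. We avoid them by using co-coercivity to absorb the bias into the dissipation.

## 4. Discussion

Let $N^*(\varepsilon,R,S)$ be the smallest $N\ge1$ such that $\mathcal E_p(N,R,S)\le\varepsilon$ for every $p$.

**Corollary 1 (Round complexity of pathwise simulation).** *Fix $\kappa>1$ and $MT\ge1$. There are constants $c,C$, depending only on these two numbers, such that for all $\varepsilon\in(0,1/2)$, $R\ge1$ and $S\ge C\log(1/\varepsilon)$,*

$$\frac{c\,\mathsf T}{\log^9(1/\varepsilon)}\le N^*(\varepsilon,R,S)\le C\,\mathsf T\log^2(1/\varepsilon),\qquad \mathsf T=1+\frac1{R\varepsilon^{1/a}}+\frac1{S\varepsilon^{1/b}}.$$

*Proof.* Apply Theorem 1 with $N=\lceil MT\rceil N^*$ and $p$ large. Either $NS\ge1/\varepsilon$, or part (i) gives $(NS)^b\ge c\varepsilon^{-1}\log^{-18}(1/\varepsilon)$. In both cases $NS\ge c\varepsilon^{-1/b}\log^{-9}(1/\varepsilon)$. Part (ii) bounds $NR$ in the same way.

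For the upper bound, take $J=\min\{R,\lfloor S/(C\log(1/\varepsilon))\rfloor\}$ and $Q=\lceil C\log(1/\varepsilon)\rceil$. Let $h=T/n$ be the largest step with $\bar h\le c\min\{1,R\varepsilon^{1/a},J\varepsilon^{1/b}\}$. Then $n\le C/\varepsilon$, so the rounded vectors fit into $Sp$ bits. Theorem 2(ii) gives error at most $\varepsilon$ after $n(2Q+3)\le C\,\mathsf T\log^2(1/\varepsilon)$ rounds. ∎

The same choice of $\bar h$ and $Q$ in Theorem 2(i) gives a sampling guarantee. We use the standard fact that the point mass at the minimizer of $f$ is within $\mathsf W_2$-distance $\sqrt{p/m}$ of $\pi$.

**Corollary 2 (Mixing time with compressed midpoints).** *Let $f$ satisfy Assumption 1, and let $\varepsilon\in(0,1/2)$ and $1\le J\le R$. Started at the minimizer of $f$ and suitably tuned, Algorithm 1 reaches $\mathsf W_2(\nu_n,\pi)\le\varepsilon\sqrt{p/m}$ within*

$$C\kappa\log^2(1/\varepsilon)\Big(1+\frac1{R\varepsilon^{1/a}}+\frac1{J\varepsilon^{1/b}}\Big)$$

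*rounds, where $C$ is universal. It stores at most $8J$ real vectors, apart from its randomness.*

### 4.1. Consequences when the parallel units are unlimited

The table lists the orders of the resources that suffice for sampling in $\kappa$ rounds, up to logarithmic factors.

| Diffusion | Units and stored vectors in [1] | Units here | Stored vectors here |
|---|---|---|---|
| vanilla | $\varepsilon^{-2}+\sqrt\kappa\,\varepsilon^{-1}$ | $\varepsilon^{-1}$ | $\varepsilon^{-1/2}$ |
| kinetic | $\varepsilon^{-1}+\kappa^{1/3}\varepsilon^{-2/3}$ | $\varepsilon^{-2/3}$ | $\varepsilon^{-2/7}$ |

By Corollary 1, none of the four exponents in the last two columns can be lowered by a method that follows the path in polylogarithmic time, uniformly in the dimension. This remains true at the mixing horizon $T\asymp m^{-1}\log(1/\varepsilon)$. Indeed, the constants of Theorem 1 do not depend on $T$, so the proof of the lower bound in Corollary 1 loses only one more logarithm. The storage cost noted in [1] can thus be reduced substantially, but it remains polynomial in $1/\varepsilon$.

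### 4.2. Consequences when the parallel units are limited

At fixed $\kappa$, Corollary 3 of [1] guarantees speed-ups of order $R^{1/2}$ and $R^{2/3}$. Corollary 1 shows that the optimal speed-up is linear in $R$, up to logarithms, until the time becomes polylogarithmic or the memory term takes over. The latter happens at

$$R\approx S\varepsilon^{-1/2}\quad\text{(vanilla)},\qquad R\approx S\varepsilon^{-8/21}\quad\text{(kinetic)}.$$

For example, with a constant number of stored vectors, parallel units reduce the time for the kinetic diffusion from $\varepsilon^{-2/3}$ to $\varepsilon^{-2/7}$. Further units gain at most logarithmic factors.

### 4.3. Time, total work, and the scope of the lower bound

With $R\asymp\varepsilon^{-1/a}$ and $J\asymp\varepsilon^{-1/b}$, Algorithm 1 runs in polylogarithmic time and makes about $\varepsilon^{-1/a}$ queries. Theorem 1(ii) requires this many even of a sequential method. The polynomial overhead in total work discussed in Section 4.3 of [1] is therefore avoidable.

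The lower bounds have three limitations.

- They concern pathwise error. The distributional error of a discretization can be smaller [16, 17], and the preprint [18] reports subpolynomial query complexity for well-conditioned sampling. We do not claim that Corollary 2 is optimal among samplers.
- They require the dimension to be large relative to $NR$. Some such restriction is necessary, since in fixed dimension one round on a fine grid determines $\nabla f$ on a large ball to any accuracy.
- They do not determine the dependence on $\kappa$, and they do not cover units with additional private memory between rounds.

## Appendix A. Proof of the lower bound on the pathwise error

Multiplying space by $\sqrt M$ and time by $M$, we assume in both appendices that $M=1$ and $\gamma=5$. In this appendix, constants depend only on $\kappa$. For a small parameter $\tau$, chosen later, put

$$\ell=\log(1/\tau),\qquad\rho=\tau^\alpha,\qquad\eta=\ell^{-4},\qquad\bar\eta=\ell^{-3}.$$

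We assume $1\le T\le1/\tau$ and $p\ge\max\{\tau^{-12},4NR\}$. The symbol $o(1)$ refers to $\tau\to0$ and is uniform in everything except $\kappa$.

**Proof overview.** We perturb a quadratic potential by a Gaussian field that decorrelates along the path in time $\tau$. The words written by the algorithm determine a subspace $A$ containing all its queries. A union bound over the words shows that the path has a substantial component orthogonal to $A$. The part of the field that is quadratic in this component is independent of all the answers. We then bound from below its effect on the endpoint.

*The unperturbed motion.* Let $\lambda=(1+m)/2$. Let $\mathcal D=\partial_t+\lambda$ in the vanilla case and $\mathcal D=\gamma^{-1}\partial_t^2+\partial_t+\lambda$ in the kinetic case. The fundamental solutions are, respectively,

$$K(t)=e^{-\mu t}\ \text{ with }\mu=\lambda,\qquad K(t)=\gamma\,\frac{e^{-\mu t}-e^{-\mu't}}{\mu'-\mu},$$

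where in the second case $0<\mu<\mu'$ are the roots of $z^2-\gamma z+\gamma\lambda$. Write $(K*F)_t=\int_0^tK(t-s)F_s\,ds$ and $\varpi_t=e^{-\mu(T-t)}$. For $j\le2$ and $s\le t\le T$,

$$K(t)\asymp(t\wedge1)^{k-1}e^{-\mu t},\qquad|K^{(j)}(t)|\le Ce^{-\mu t},\qquad\varpi_tK(t-s)\le CK(T-s).\tag{A.1}$$

Let $\sqrt p\,\xi^0$ be the diffusion with potential $\lambda|\theta|^2/2$, started at $0$ and driven by $(W,v_0)$. Let $\xi$ be the linear interpolation of $\xi^0$ on a uniform grid of $[0,T]$ with $\lceil T\tau^{-10}\rceil$ intervals. The three lemmas below are proved in Section A.1.

**Lemma 1.** *There are a constant $r_0$ and an event $\Omega_0$ of probability $1-o(1)$, depending only on $\omega$, on which $\sup|\xi|\le r_0$ and $\sup|\xi-\xi^0|\le\tau^4$. On $\Omega_0$, for every path $x$ with $\sup|x-\xi|\le\rho$, the kernel $\mathsf k_x(s,t)=\exp(-|x_t-x_s|^2/(2\rho^2))$ satisfies*

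$$c\,\mathbf 1\{|t-s|\le\tau\}\le\mathsf k_x(s,t)\le Ce^{-c(|t-s|\wedge1)/\tau}.\tag{A.2}$$

*The random potential.* Let $\mathcal G$ be the Bargmann–Fock field on $\mathbb R^p$, independent of $\omega$:

$$\mathcal G(x)=e^{-|x|^2/2}\sum_{\nu\in\mathbb N^p}g_\nu\frac{x^\nu}{\sqrt{\nu!}},\qquad g_\nu\ \text{i.i.d. }\mathcal N(0,1).$$

It is smooth and has covariance $e^{-|x-x'|^2/2}$, so its law is rotation invariant. Fix a smooth radial cutoff $\chi$, equal to $1$ for $|x|\le r_0+1$ and to $0$ for $|x|\ge r_0+2$. Define

$$G(x)=\frac{\eta\rho^2}{\sqrt p}\,\mathcal G(x/\rho),\qquad f(\theta)=\frac\lambda2|\theta|^2+p\,(\chi G)(\theta/\sqrt p).$$

For a smooth function $H$, consider the seminorm

$$\mathsf r(H)=\sup_x\max\big\{\rho^{-1}|\nabla(\chi H)(x)|,\ \|\nabla^2(\chi H)(x)\|_{\rm op}\big\}.$$

**Lemma 2.** *We have $\mathbb E\,\mathsf r(G)\le C\eta\sqrt\ell=o(\bar\eta)$.*

Thus $\mathsf r(G)\le\bar\eta$ with probability $1-o(1)$. For small $\tau$, this event implies $f\in\mathcal F_p$.

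Let $x^H$ be the solution of $x=\xi-K*\nabla(\chi H)(x)$. Put

$$I=K*\nabla(G-H)(x^H),\qquad T_0=(T-4\ell/\mu)_+.$$

**Lemma 3.** *Let $\omega\in\Omega_0$ and let $\tau$ be small. If $\mathsf r(H)\le\bar\eta$, then $\sup|x^H-\xi|\le C\bar\eta\rho$. If in addition $\mathsf r(G)\le\bar\eta$, then*

$$\big|p^{-1/2}L_T-x^H_T+I_T\big|\le C\bar\eta\int_{T_0}^T\varpi_t|I_t|\,dt+C\tau^4.$$

**Proof of Theorem 1.** Fix an algorithm and $\omega\in\Omega_0$. Unless stated otherwise, probabilities refer to $G$.

*Step 1: transcripts.* Each sequence $\mathbf w=(\mathsf w_1,\dots,\mathsf w_N)$ determines $NR$ query points, which we divide by $\sqrt p$. Let $\widehat{\mathbf w}$ be the sequence actually written. We have $\widehat{\mathbf w}=\mathbf w$ exactly when the answers at the points prescribed by $\mathbf w$ lead the algorithm to write $\mathbf w$. Hence this event, and the output on it, are determined by $G$ and $\nabla G$ at these deterministic points. This is the only property of the algorithm that we use.

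Let $A=A_{\mathbf w}$ be the span of these points and of the path $\xi$. Its dimension $D$ is at most $NR+2\tau^{-11}\le p/2$. Let $P^\perp$ be the projection onto $A^\perp$, and choose an orthonormal basis $(e_j)$ of $A^\perp$. By rotation invariance,

$$\mathcal G(z+y)=e^{-|y|^2/2}\sum_{\nu\in\mathbb N^{p-D}}\mathcal G_\nu(z)\frac{y^\nu}{\sqrt{\nu!}},\qquad z\in A,\ y\in A^\perp,\tag{A.3}$$

where the $\mathcal G_\nu$ are independent Bargmann–Fock fields on $A$. The value and gradient of $\mathcal G$ on $A$ involve only the terms with $|\nu|\le1$. The coordinates of $P^\perp\nabla\mathcal G$ on $A$ are the $p-D$ fields with $|\nu|=1$.

*Step 2: a sufficient condition.* In each part of the theorem, we will construct a $\sigma$-field $\mathcal H$ for which the output is measurable. We will also construct an $\mathcal H$-measurable function $H$ and number $\sigma$, an event $\Omega_1\in\mathcal H$ of probability $1-o(1)$, and a deterministic $\sigma_0$ with $\tau^4=o(\sigma_0)$. They will satisfy:

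- (a) On $\Omega_1$, $\mathsf r(H)\le\bar\eta$ and $\sigma\ge\sigma_0$.
- (b) On $\Omega_1$, the law of $I_T$ given $\mathcal H$ is Gaussian, with covariance of trace at least $\sigma^2$.
- (c) $\mathbb E\big[\mathbf 1_{\Omega_1}\varpi_t^2|I_t|^2/\sigma^2\big]\le C$ for all $t\le T$.

Every Gaussian vector $X$, centered or not, satisfies $\mathbb E|X|^4\le3(\mathbb E|X|^2)^2$. By (b) and the Paley–Zygmund inequality,

$$|p^{-1/2}\widehat L-x_T^H+I_T|\ge\sigma/2$$

with conditional probability at least $3/16$ on $\Omega_1$. By (c) and Markov's inequality, $\int_{T_0}^T\varpi_t|I_t|\,dt\le\ell^2\sigma$ with probability $1-o(1)$. Since $\bar\eta\ell^2\to0$, Lemmas 2 and 3 show that the event

$$f\in\mathcal F_p\quad\text{and}\quad p^{-1/2}|\widehat L-L_T|\ge\sigma_0/4$$

has probability at least $3/16-o(1)$. Integrate over $\omega\in\Omega_0$ and apply Fubini's theorem. For small $\tau$, some fixed $f\in\mathcal F_p$ then satisfies

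$$\|\widehat L-L_T\|\ge\sigma_0\sqrt p/12.\tag{A.4}$$

*Step 3: the unobserved part of the field.* We turn to part (i). Let $G^{(2)}_{\mathbf w}$ be the part of $G$ coming from the terms with $|\nu|=2$ in (A.3), and let $H_{\mathbf w}=G-G^{(2)}_{\mathbf w}$. These two fields are independent. The field $H_{\mathbf w}$ has the same values and gradients as $G$ on $A_{\mathbf w}$, so it determines the event $\{\widehat{\mathbf w}=\mathbf w\}$.

Take $H=H_{\widehat{\mathbf w}}$, and let $\mathcal H$ be generated by $(\widehat{\mathbf w},H)$. Given $\mathcal H$, on $\{\widehat{\mathbf w}=\mathbf w\}$, the field $G-H$ has the unconditional law of $G^{(2)}_{\mathbf w}$. This law is symmetric, so convexity gives $\mathbb E\,\mathsf r(H)\le\mathbb E\,\mathsf r(G)$. Hence $\mathsf r(H)\le\bar\eta$ with probability $1-o(1)$.

*Step 4: the path leaves the span of the queries.* Put $\tau_1=\ell^3\tau$ and $n=\lfloor1/(4\tau_1)\rfloor$, and suppose that $n\ge64NS$. Fix a smooth function $\phi\ge0$, not identically zero and compactly supported in $(0,1)$. The functions

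$$\phi_i(t)=\phi\big((t-T+1)/\tau_1-2i\big),\qquad0\le i<n,$$

have supports in $[T-1,T-1/2]$ at mutual distance at least $\tau_1$. For a fixed $\mathbf w$, set

$$\zeta_i=\int\phi_i(t)\,P^\perp\nabla G(\xi_t)\,dt.$$

By Step 1, the $p-D$ vectors $(\langle\zeta_i,e_j\rangle)_{i<n}$ are independent centered Gaussians with covariance $\eta^2\rho^2p^{-1}B$, where

$$B_{ii'}=\iint\phi_i(s)\phi_{i'}(t)\,\mathsf k_\xi(s,t)\,ds\,dt.$$

By (A.2), $B_{ii}\ge c\tau_1\tau$, while the off-diagonal entries of each row sum to $o(\tau_1\tau)$. Thus $B\succcurlyeq c\tau_1\tau\,\mathbf I_n$. The bound $\mathbb P(\chi^2_d\le d/2)\le e^{-d/16}$, with $d=n(p-D)$, gives

$$\sum_i|\zeta_i|^2\ge c\,\eta^2\rho^2n\tau_1\tau\tag{A.5}$$

except with probability $e^{-np/32}$. There are $2^{NSp}$ transcripts, so (A.5) holds for all of them simultaneously with probability at least $1-e^{-NSp}$.

Let $\Omega_1\in\mathcal H$ be the event that $\mathsf r(H)\le\bar\eta$ and (A.5) holds for $\widehat{\mathbf w}$. We work on $\Omega_1$ and put $y_t=P^\perp x^H_t$. Since $P^\perp\xi=0$, we have $y=-K*P^\perp\nabla H(x^H)$. Therefore

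$$\mathcal Dy=-P^\perp\nabla H(x^H),\qquad|y^{(j)}_t|\le C\bar\eta\rho\quad(0\le j\le k).\tag{A.6}$$

Since $\nabla H(\xi_t)=\nabla G(\xi_t)$, Lemma 3 gives $|\nabla H(x_t^H)-\nabla G(\xi_t)|\le C\bar\eta^2\rho$. Integrating by parts, with $\mathcal D^*$ the formal adjoint, we obtain

$$\Big|\int(\mathcal D^*\phi_i)\,y\,dt+\zeta_i\Big|\le C\bar\eta^2\rho\tau_1=C\ell^{-1/2}\eta\rho\sqrt{\tau_1\tau}.$$

The functions $\mathcal D^*\phi_i$ have disjoint supports and squared $L^2$ norms at most $C\tau_1^{1-2k}$. Since $n\tau_1\ge1/8$, (A.5) and the Cauchy–Schwarz inequality yield

$$\int_{T-1}^{T-1/2}|y_t|^2dt\ge c\,\eta^2\rho^2\tau\,\tau_1^{2k-1}\ge c\,\ell\,\bar\eta^2\rho^2\tau^{2k}.$$

Let $u_t=K(T-t)y_t$, and let $\|\cdot\|_T$ be the norm of $L^2([0,T])$. By (A.1) and (A.6),

$$\|u\|_T\ge c\sqrt\ell\,\bar\eta\rho\tau^k,\qquad\|u^{(k)}\|_T\le C\bar\eta\rho.\tag{A.7}$$

It follows that

$$\tau\|\dot u\|_T=o(1)\,\|u\|_T.\tag{A.8}$$

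For $k=1$ this is immediate. For $k=2$, use the interpolation inequality $\|\dot u\|_T^2\le C(\|u\|_T\|\ddot u\|_T+\|u\|_T^2)$, whose constant is universal for $T\ge1$.

*Step 5: the effect on the endpoint.* Write $x=z+y$ and $x'=z'+y'$ as in (A.3), and let $q=\langle y,y'\rangle$. The terms with $|\nu|=2$ in (A.3) have covariance

$$\tfrac12q^2e^{-(|z-z'|^2+|y|^2+|y'|^2)/2}.$$

Applying $\sum_i\partial_{x_i}\partial_{x_i'}$ to this function gives

$$q\,e^{-|x-x'|^2/2-q}\Big\{p-D+1-|y|^2-|y'|^2+\tfrac12q^2+\tfrac12q\big(D-|z-z'|^2\big)\Big\}.$$

We evaluate this at $x=x^H_s/\rho$ and $x'=x^H_t/\rho$. There $|y|,|y'|\le C\bar\eta$ and $|z-z'|^2\le C\rho^{-2}\le p$, so the braces equal $(p-D)(1+o(1))$. With $\mathsf k=\mathsf k_{x^H}$, we get, uniformly in $s$ and $t$,

$$\mathbb E\big[\langle\nabla(G-H)(x^H_s),\nabla(G-H)(x^H_t)\rangle\,\big|\,\mathcal H\big]=(1+o(1))\,\eta^2\,\frac{p-D}p\,\mathsf k(s,t)\langle y_s,y_t\rangle.\tag{A.9}$$

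By (A.2) and $T\le1/\tau$, we have $\iint\mathsf k\,|u_s||u_t|\le C\tau\|u\|_T^2$. Using also $\int|u_{t+r}-u_t|^2dt\le r^2\|\dot u\|_T^2$, we find

$$\iint\mathsf k\,\langle u_s,u_t\rangle=\iint\mathsf k\,|u_t|^2-\frac12\iint\mathsf k\,|u_t-u_s|^2\ge c\tau\|u\|_T^2-C\tau^3\|\dot u\|_T^2.$$

Given $\mathcal H$, the process $I$ is centered Gaussian. The last two estimates, with (A.8) and (A.9), show that for small $\tau$,

$$\mathbb E\big[|I_T|^2\,\big|\,\mathcal H\big]\ge\sigma^2:=c\,\eta^2\tau\|u\|_T^2.$$

This is (b). By (A.9) and the last inequality of (A.1),

$$\varpi_t^2\,\mathbb E\big[|I_t|^2\,\big|\,\mathcal H\big]\le C\eta^2\iint\mathsf k(s,s')|u_s||u_{s'}|\,ds\,ds'\le C\sigma^2,$$

which gives (c). By (A.7), condition (a) holds with $\sigma_0=c\,\eta\bar\eta\rho\tau^{k+1/2}=c\,\ell^{-7}\tau^b$. Since $b<4$, we have $\tau^4=o(\sigma_0)$.

Finally, choose $\tau=c_0/(NS\log^3(2NS))$ with $c_0$ a small constant. Then $\tau_1\le Cc_0\log^3(1/c_0)/(NS)$, so $n\ge64NS$. The hypotheses of part (i) ensure $T\le1/\tau$ and $p\ge\tau^{-12}$. Since $3b+7\le18$, (A.4) proves part (i).

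*Step 6: proof of part (ii).* Take $\tau=c_0/(NR)$ and $H=0$, so that $x^H=\xi$. The standing assumptions on $T$ and $p$ follow from the hypotheses of part (ii). Let $\Omega_1$ be the whole space. Let $\mathcal H$ be generated by $\widehat{\mathbf w}$ and the values of $G$ and $\nabla G$ at the queries. By Step 1, on $\{\widehat{\mathbf w}=\mathbf w\}$, conditioning on $\mathcal H$ is Gaussian conditioning at deterministic points $x_1,\dots,x_{NR}$.

By (A.3), the conditional variance of $\langle I_T,e_j\rangle$ is $\eta^2\rho^2\mathsf v/p$, where

$$\mathsf v=\min_{c_1,\dots,c_{NR}}\operatorname{Var}\Big(\int_0^TK(T-t)\,\mathcal G(\xi_t/\rho)\,dt-\sum_ic_i\,\mathcal G(x_i/\rho)\Big).$$

Choose vectors $\Phi(x)$ in a Hilbert space with $\langle\Phi(x),\Phi(x')\rangle=e^{-|x-x'|^2/(4\rho^2)}$, and let $\Sigma=\int_0^TK(T-t)\,\Phi(\xi_t)^{\otimes2}\,dt$. The variance above equals $\|\Sigma-\sum_ic_i\Phi(x_i)^{\otimes2}\|_{\rm HS}^2$. The subtracted operator has rank at most $NR$, so the Eckart–Young theorem gives

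$$\mathsf v\ge\|\Sigma\|_{\rm HS}^2-NR\,\|\Sigma\|_{\rm op}^2.$$

By (A.2), $\|\Sigma\|_{\rm HS}^2\ge c\tau$. The nonzero eigenvalues of $\Sigma$ are those of the integral operator with kernel $\{K(T-s)K(T-t)\mathsf k_\xi(s,t)\}^{1/2}$. Schur's test therefore gives $\|\Sigma\|_{\rm op}\le C\tau$. Thus $\mathsf v\ge c\tau$ when $c_0$ is small.

Summing over the $p-D\ge p/2$ directions $e_j$, we obtain (a) and (b) with $\sigma=\sigma_0=c\,\eta\rho\sqrt\tau=c\,\ell^{-4}\tau^a$. Moreover, $\mathbb E\langle\nabla G(\xi_s),\nabla G(\xi_t)\rangle\le\eta^2\rho^2\mathsf k_\xi(s,t)$ and $K\ge0$. Hence $\mathbb E|I_t|^2\le C\eta^2\rho^2\tau$, which is (c). Now (A.4) proves part (ii). ∎

### A.1. Proofs of the technical lemmas

*Proof of Lemma 1.* The coordinates of $\xi^0$ are i.i.d. centered Gaussian processes, and

$$\mathbb E|\xi_t^0-\xi_s^0|^2\asymp(|t-s|\wedge1)^{2\alpha}.$$

This is standard for the Ornstein–Uhlenbeck process. In the kinetic case, the upper bound holds because each coordinate of the position and velocity has bounded variance. For small $t-s$, the lower bound holds because the velocity variance $K'(s)^2/\gamma+2\int_0^s(K')^2$ is bounded away from zero. For larger $t-s$, it comes from the noise on $[s,t]$.

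For grid points $s,t$, the ratio of $|\xi^0_t-\xi^0_s|^2$ to its mean has law $\chi_p^2/p$. All $O(\tau^{-22})$ ratios lie in $[1/2,2]$, except with probability $O(\tau^{-22}e^{-cp})$. On this event, $\xi$ is bounded by a constant and moves by $O(\tau^5)$ within each grid interval. So any path $x$ within distance $\rho$ of $\xi$ satisfies

$$c(|t-s|\wedge1)^\alpha-3\rho\le|x_t-x_s|\le C|t-s|^\alpha+3\rho.$$

Since $\rho=\tau^\alpha$ and $2\alpha\ge1$, this implies (A.2).

By Jensen's inequality over the coordinates and Doob's inequality, the oscillation of $\xi^0$ on one grid interval has twelfth moment $O(\tau^{60})$, uniformly in $p$. Therefore $\mathbb P(\sup|\xi-\xi^0|>\tau^4)\le C\tau^{-11+60-48}=C\tau$. ∎

*Proof of Lemma 2.* The spectral measure of $\mathcal G$ is $\mathcal N(0,\mathbf I_p)$. Hence every derivative of order at most three along unit vectors has variance at most $15$. For $j\le2$, consider the Gaussian process $(x,e)\mapsto\partial_e^j\mathcal G(x)$ on $\{|x|\le(r_0+2)/\rho,\ |e|=1\}$. It is bounded and Lipschitz in $L^2$, with universal constants. Its index set has $\epsilon$-covering number at most $(C/(\rho\epsilon))^{2p}$ for $\epsilon\le1$. Dudley's entropy bound shows that the expected supremum of its absolute value is at most $C\sqrt{p\ell}$.

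Thus $\mathbb E\sup\|\nabla^jG\|_{\rm op}\le C\eta\rho^{2-j}\sqrt\ell$ on the support of $\chi$. The product rule completes the proof. ∎

*Proof of Lemma 3.* The first claim follows from $\int_0^\infty K<\infty$. In particular, $\chi=1$ near the path $x^H$.

The path $x=p^{-1/2}L$ solves $x=\xi^0-K*\nabla(\chi G)(x)$. Thus $d=x-x^H$ satisfies $|d|\le1$ and

$$d+I=\xi^0-\xi-K*\big\{\nabla(\chi G)(x)-\nabla(\chi G)(x^H)\big\}.$$

Since $\varpi_tK(t-s)\le C\varpi_s$ and $\int_0^{T_0}\varpi_s\,ds\le C\tau^4$, we obtain

$$\varpi_t|d_t+I_t|\le C\tau^4+C\bar\eta\int_{T_0}^T\varpi_s|d_s|\,ds.$$

Integrating over $[T_0,T]$ and using $\ell\bar\eta\to0$ gives $\int_{T_0}^T\varpi|d|\le2\int_{T_0}^T\varpi|I|+C\ell\tau^4$. Substituting this into the previous display at $t=T$ proves the lemma. ∎

## Appendix B. Proof of the upper bound on the error of the compressed method

In this appendix, constants without a subscript are universal, and $h\le h_0$ is small. Consider one iteration, and let $(L',V')$ be the exact solution (1) started from the current state. Velocities are set to zero in the vanilla case. Put

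$$\delta=h/R,\qquad\Delta=h/J,\qquad g_t=\nabla f(L'_t),\qquad\Lambda=\sqrt p+\sup_{t\le h}\big(\|g_t\|+\|V'_t\|\big).$$

**Proof overview.** The predictor is within $O(\Delta^{k+\alpha})$ of $L'$, apart from quadrature and Picard errors. The $J$ midpoints only have to estimate the integral of the remaining gradient error, which gains a factor $\sqrt\Delta$. Co-coercivity then lets us accumulate the local errors without a factor $\sqrt\kappa$.

The differential equations give $\|L'_t-L'_s\|\le C\Lambda|t-s|^\alpha$ and $\|V'_t-V'_s\|\le C\Lambda|t-s|^{1/2}$. Hence, for small $h_0$ and all $s,t\le h$,

$$\|g_t-g_s\|\le C\Lambda|t-s|^\alpha,\qquad\Lambda\le2\big(\sqrt p+\|g_t\|+\|V'_t\|\big).\tag{B.1}$$

The error of $\mathcal Q(\phi)$ with exact midpoints is

$$E(\phi)=\mathcal C(\phi)+\Delta\sum_j\phi(t_j)g_{t_j}-\int_0^h\phi(s)g_s\,ds.$$

The following lemma is proved in Section B.1.

**Lemma 4.** *For $\phi\in\{\psi_h,\dot\psi_h\}$, the vector $E(\phi)$ has mean zero with respect to the nodes drawn in step 2, and $\|E(\phi)\|\le C\sqrt h\,\Lambda\beta$. At the end of step 3, $\max_j\|Y_j-L'_{t_j}\|\le C\Lambda\beta$.*

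**Proof of Theorem 2.** Let $(L,V)$ be any square-integrable solution of the diffusion driven by the same Brownian motion as the algorithm. Set

$$\Gamma=\sqrt p+\sup_{t\le nh}\big(\|\nabla f(L_t)\|+\|V_t\|\big).$$

*Step 1: the one-step recursion.* On the current step, define

$$w_t=(V'_t-V_t)/\gamma,\qquad u_t=L'_t-L_t+w_t,\qquad F_t=g_t-\nabla f(L_t).$$

Then $\dot u=-F$. In the kinetic case $\dot w=-\gamma w-F$, and in the vanilla case $w=0$. Let $x^2=\|u_0\|^2+\|w_0\|^2$, and let $x_+$ be the same quantity for the next iterate. Put $\mathsf D^2=h^{-1}\int_0^h(\|F_t\|^2+\|w_t\|^2)\,dt$. The nodes $t_j$ are independent of both diffusions, so

$$\|u_h\|^2+\|w_h\|^2=x^2-2\Delta\sum_j\mathbb E\big[\langle F_{t_j},u_{t_j}+w_{t_j}\rangle+\gamma|w_{t_j}|^2\big].\tag{B.2}$$

Let $r_j=Y_j-L'_{t_j}$ and $B_j=\nabla f(Y_j)-g_{t_j}$, so that $|B_j|\le|r_j|$. In the kinetic case $\psi_h+\dot\psi_h/\gamma=1$ on $[0,h)$. The new values of $(u,w)$ are therefore

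$$u_h-E(\psi_h)-\gamma^{-1}E(\dot\psi_h)-\Delta\sum_jB_j,\qquad w_h-\gamma^{-1}E(\dot\psi_h)-\Delta\sum_je^{-\gamma(h-t_j)}B_j.$$

In the vanilla case only the first expression remains, without $E(\dot\psi_h)$. By Lemma 4, the terms $E(\cdot)$ are orthogonal in $L^2$ to $(u_h,w_h)$. Consequently,

$$x_+^2\le\|u_h\|^2+\|w_h\|^2-2\Delta\sum_j\mathbb E\langle B_j,u_h+e^{-\gamma(h-t_j)}w_h\rangle+Ch\Lambda^2\beta^2.$$

Differentiating $s\mapsto u_s+e^{-\gamma(s-t_j)}w_s$ on $[t_j,h]$ shows that $u_h+e^{-\gamma(h-t_j)}w_h$ is within $Ch\mathsf D$ of $u_{t_j}+w_{t_j}$ in $L^2$. Set $\widetilde F_j=F_{t_j}+B_j=\nabla f(Y_j)-\nabla f(L_{t_j})$. With (B.2), we obtain

$$x_+^2\le x^2-2\Delta\sum_j\mathbb E\big[\langle\widetilde F_j,u_{t_j}+w_{t_j}\rangle+\gamma|w_{t_j}|^2\big]+Ch\Lambda\beta(\Lambda\beta+\mathsf D).\tag{B.3}$$

We bound the bracket from below, dropping the indices. Co-coercivity and strong convexity give

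$$\langle\widetilde F,Y-L\rangle\ge\tfrac12|\widetilde F|^2+\tfrac m2|Y-L|^2.$$

We have $u+w=(Y-L)-r+2w$. Moreover, $2|\langle\widetilde F,w\rangle|\le\frac14|\widetilde F|^2+4|w|^2$ and $|\langle\widetilde F,r\rangle|\le\frac18|\widetilde F|^2+2|r|^2$. Since $\gamma=5$, the bracket is at least

$$\tfrac18|\widetilde F|^2+|w|^2+\tfrac m2|Y-L|^2-2|r|^2\ \ge\ c\big(|F|^2+|w|^2+m|u|^2\big)-C|r|^2.$$

Insert this into (B.3). Lemma 4 and Young's inequality give

$$x_+^2\le x^2-ch\mathsf D^2-cm\int_0^h\big(\|u_t\|^2+\|w_t\|^2\big)dt+Ch\Lambda^2\beta^2.$$

For every $t\le h$, we have $x^2\le2(\|u_t\|^2+\|w_t\|^2)+Ch^2\mathsf D^2$. Averaging the second inequality of (B.1) over $t$ gives $\Lambda\le C(\Gamma+\mathsf D)$. Since $\beta\le4h_0$, the term $-ch\mathsf D^2$ absorbs the other multiples of $\mathsf D^2$ when $h_0$ is small. Thus $x_+^2\le(1-cmh)x^2+Ch\beta^2\Gamma^2$. Writing $x_n$ for the value of $x$ after $n$ iterations, we conclude that

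$$\|\vartheta_n-L_{nh}\|\le\sqrt2\,x_n\le\sqrt2\,e^{-cmnh}x_0+C\beta\,\Gamma/\sqrt m.\tag{B.4}$$

*Step 2: the two error bounds.* For part (i), couple $L_0\sim\pi$ optimally with $\vartheta_0$, and take $V_0=v_0$ independent of both. The diffusion is stationary and $\mathbb E_\pi|\nabla f|^2=\mathbb E_\pi\operatorname{tr}\nabla^2f\le p$. So $\Gamma\le C\sqrt p$ and $x_0=\mathsf W_2(\nu_0,\pi)$.

For part (ii), $x_0=0$. The bound $|\nabla f(\theta)|\le\sqrt p+|\theta|$ and Grönwall's lemma give $\Gamma\le C_T\sqrt p$. In both cases (B.4) yields the claimed estimate.

*Step 3: rounding.* Suppose that each stored vector is moved by at most $\varsigma$ whenever it is written. Compare this run with the exact run that uses the same randomness, and let $d_i$ be the distance between their states after $i$ iterations.

The Picard maps in steps 1 and 3 are $2h$-Lipschitz in the supremum norm. So all query points and stored vectors of the next iteration differ by at most $C(d_i+\varsigma)$. The map $(\vartheta,v)\mapsto(Z_h,\dot Z_h)$ is $(1+Ch)$-Lipschitz, and the gradients enter the update with total weight $O(h)$. Therefore $d_{i+1}\le(1+Ch)d_i+C\varsigma$, and all differences remain below $C_Tn\varsigma$.

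Let $\Theta=\sqrt p+|v_0|+\sup_{t\le T}|W_t|$. This is a function of $\omega$, and $\|\Theta\|\le C_T\sqrt p$. Now let $d_i$ be the distance between the exact run and the run with zero potential. Since $|\nabla f(\theta)|\le\sqrt p+|\theta|$, the same reasoning gives $d_{i+1}\le(1+Ch)d_i+C_Th\Theta$. Hence all vectors stored by the exact run have norm at most $C_T\Theta$.

Take $\varsigma=\varepsilon\Theta/(C'_Tn)$ with $C'_T$ large, and round to a $\varsigma$-net of the ball of radius $2C_T\Theta$. By induction, every vector to be rounded lies in this ball. The net can be chosen with at most $(C''_Tn/\varepsilon)^p$ points, and the output moves by at most $\varepsilon\sqrt p\le\varepsilon\sqrt{p/m}$ in $L^2$. ∎

### B.1. Proof of the technical lemma

*Proof of Lemma 4.* For a process $\varphi$ independent of the stratified sample $(s_r)$, let

$$\mathsf e_R(\varphi)=\delta\sum_r\varphi_{s_r}-\int_0^h\varphi_s\,ds.$$

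Define $\mathsf e_J$ in the same way from $(t_j)$. Given $\varphi$, the strata contribute independent centered terms. Hence, for any vectors $c_r$ determined by $\varphi$,

$$\|\mathsf e_R(\varphi)\|^2\le\delta\sum_r\int_{(r-1)\delta}^{r\delta}\|\varphi_s-c_r\|^2ds.\tag{B.5}$$

The functions $\psi_t$ and $\dot\psi_h$ are bounded and Lipschitz on $[0,h)$, except for the jump of $\psi_t$ in the vanilla case. The stratum containing that jump contributes at most $\Lambda^2\delta^2=\Lambda^2\delta^{2a}$. So (B.1) and (B.5) give

$$\sup_{t\le h}\|\mathsf e_R(\psi_tg)\|\le C\Lambda\delta^a,\qquad\|\mathsf e_R(\psi_hg)\|+\|\mathsf e_R(\dot\psi_hg)\|\le C\sqrt h\,\Lambda\delta^a.\tag{B.6}$$

*The predictor.* Let $U_t=\int_0^h\psi_t(s)g_s\,ds$, so that $L'=Z-U$. We have $\dot U=g$ in the vanilla case and $\ddot U=\gamma(g-\dot U)$ in the kinetic case. By (B.1), $U^{(k)}$ is $\alpha$-Hölder in $L^2$ with constant $C\Lambda$. The operator $\Pi$ reproduces quadratics on each cell and has Lebesgue constant $5/4$. Taylor's formula therefore gives

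$$\sup_t\|U_t-(\Pi U)_t\|\le C\Lambda\Delta^{k+\alpha}.$$

Let $\epsilon_q=\sup_t\|P_t-L'_t\|$ after $q$ repetitions of step 1. Each repetition uses new nodes, so (B.6) and the Lipschitz property of $\nabla f$ yield

$$\epsilon_0\le h\Lambda,\qquad\epsilon_{q+1}\le2h\epsilon_q+C\Lambda\big(\delta^a+\Delta^{k+\alpha}\big).$$

Thus $\epsilon_Q\le C\Lambda\{(2h)^Q+\delta^a+\Delta^{k+\alpha}\}$. Since $b=k+\alpha+1/2$, we obtain $\sqrt\Delta\,\epsilon_Q\le C\Lambda\beta$.

*The control variates.* Let $D_s=\nabla f(P_s)-g_s$, so that $\|D_s\|\le\epsilon_Q$. With the nodes of step 2,

$$E(\phi)=\mathsf e_R(\phi g)+\mathsf e_R(\phi D)-\mathsf e_J(\phi D).$$

For $\phi\in\{\psi_h,\dot\psi_h\}$, all three terms are centered. The first is bounded by (B.6). By (B.5) with $c_r=0$, and since $\delta\le\Delta$, the other two have norm at most $C\sqrt{h\Delta}\,\epsilon_Q$. This proves the first claim.

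For $\phi=\psi_{t_i}$, condition on $t_i$. The same estimates apply to every stratum except the $i$-th cell in $\mathsf e_J$. Since $\psi_{t_i}(t_i)=0$, that cell contributes at most $\Delta\epsilon_Q$. Therefore $\|E(\psi_{t_i})\|\le C\Lambda\beta$.

*The midpoints.* One repetition of step 3 replaces $Y_i-L'_{t_i}$ by

$$-E(\psi_{t_i})-\Delta\sum_j\psi_{t_i}(t_j)\big(\nabla f(Y_j)-g_{t_j}\big).$$

The quantity $\max_i\|Y_i-L'_{t_i}\|$ is initially at most $h\Lambda$. Each repetition multiplies it by at most $h$ and adds at most $C\Lambda\beta$. After $Q$ repetitions it is at most $C\Lambda\beta$. ∎
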